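\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}

\title{Testing for conditional independence\\ in binary random-coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
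\maketitle

\begin{abstract}
We study tests of whether a real variable $Z$ helps to predict a binary variable $Y$ once a $d$-dimensional covariate $X$ is known. Under the null hypothesis $Y=I\{X^\top\beta\ge V\}$, where $(\beta,V)$ is random with an arbitrary distribution, so there is no index to condition on. We replace the ranks of $Z$ by the closest permutation that is balanced over all halfspaces. The normalized two-sample empirical process of these ranks converges to a standard Brownian bridge. In every fixed dimension this needs no assumption on the distribution of $(X,Z)$, and for conditionally continuous $Z$ the local power is that of an oracle. We also determine the price of dimension. For Gaussian $X$ we find the minimax separation rate, up to a constant factor, for all $d\le n^{1/5}$. It equals $n^{-1/2}$ until $d$ reaches about $2\log n/\log\log n$, and the Brownian bridge limit holds up to the same point. When $d$ is a power of $n$, the rate is $\sqrt{d/n}$.
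\end{abstract}

\section{Introduction}

Let $Y\in\{0,1\}$ be a binary response, $X\in\R^d$ a vector of covariates, and $Z\in\R$ one further variable. From $n$ independent copies of $(X,Y,Z)$ we want to decide whether $Z$ may be omitted, that is, whether $Y$ and $Z$ are independent given $X$. By the no-free-lunch theorem of Shah and Peters (2020), a valid test can have power only if the null hypothesis is restricted. We ask how little one has to assume to obtain a distribution-free test that detects alternatives at distance $n^{-1/2}$, and how many covariates such a test can bear.

Einmahl, Kojevnikov and Werker (2025) obtain a distribution-free test by assuming that $Y$ and $Z$ depend smoothly on $X$ through one common index. They estimate the index, cut the covariate space into parallel strips, rank $Z$ within each strip, and compare the ranks for $Y=0$ and $Y=1$. They point out that, without the index, the cells would be too wide for this argument. But a fixed index means that all individuals weigh the covariates in the same way. The usual way to avoid this restriction is to make the coefficients random (Ichimura and Thompson, 1998; Gautier and Kitamura, 2013). The choice probability is then a nonparametric, possibly discontinuous, function of all $d$ covariates.

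We show that a distribution-free test exists in this larger model, with no model at all for $Z$. Instead of ranking within the strips of one direction, we use ranks that are balanced in all directions at once. The resulting two-sample process converges to a Brownian bridge (Theorem~\ref{t1}). It has the local power of an oracle that knows both the choice probability and the distribution of $Z$ given $X$ (Theorem~\ref{t2}). We then find the minimax separation rate as a function of $n$ and $d$ (Theorem~\ref{t3}). For Gaussian covariates there is a sharp transition at the sample size $n=d^{(1/2+o(1))d}$. Above it the distribution-free test works. Below it no valid test detects all alternatives at distance of order $n^{-1/2}$.

Earlier distribution-free tests, such as those of Song (2009) and Cai, Li and Zhang (2022), estimate Rosenblatt transforms under smoothness conditions. Local permutation tests also rely on smoothness (Chen, Hore and Barber, 2026), and the test of Hore et al.\ (2025) relies on monotonicity in a known order. The idea that balancing over a model for $Y$ makes a model for $Z$ unnecessary is not ours. Hirshberg and Wager (2021) use it to estimate a linear functional efficiently over a fixed Donsker class, and our model is such a class when $d$ is fixed. Gu et al.\ (2026) and Gu (2026) develop it for black-box learners. The lower bound of Gu et al.\ (2026) concerns the hardest class of a given complexity, and does not give the rate for a specified class. What is new here is a rank process with a distribution-free limit, and the exact dependence on $d$, which needs a lower bound for the random-coefficient model itself.

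Our ranks are related to the regression rank scores of Gutenbrunner and Jure\v{c}kov\'a (1992) and to the transport formulation of conditional quantiles in Carlier, Chernozhukov and Galichon (2016). That halfspaces can be balanced to within $o(\sqrt n)$ is known from discrepancy theory (Matou\v{s}ek, 1995; Mendelson, 2011). We need a balanced permutation close to a prescribed random one, with $d$ growing. Our lower bound hides the confounding in a rough function shared by $Y$ and $Z$, as in Robins et al.\ (2009). This function is a sum of ridge functions with vanishing moments, a device used by Diakonikolas, Kane and Stewart (2017). We analyze it with ideas from information theory (Lapidoth, 1996; Guo, Shamai and Verd\'u, 2005; Venkataramanan, Sarkar and Tatikonda, 2014).

Section~\ref{s2} describes the model. Section~\ref{s3} constructs the test process and gives its limit. Section~\ref{s4} presents the minimax rate, and Section~\ref{s5} contains the proofs.

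\section{Model setup}\label{s2}

In the random-coefficient binary choice model,
\begin{equation}\label{rc}
Y=I\{X^\top\beta\ge V\},\qquad (\beta,V)\text{ independent of }(X,Z).
\end{equation}
Mixed logit and mixed probit are special cases. If $\nu$ is the distribution of $(\beta,V)$, then $\PP\{Y=1\mid X,Z\}=g(X)$ with
\begin{equation}\label{g}
g(x)=\int I\{x^\top b\ge v\}\,\nu(db,dv).
\end{equation}
It costs nothing to allow signed measures. Fix $L\ge1$ and let $\cG$ consist of all $g:\R^d\to[0,1]$ of the form \eqref{g} with $\nu$ of total variation at most $L$. We test
\begin{equation}\label{h0}
H_0:\quad \PP\{Y=1\mid X,Z\}=g(X)\ \text{ for some }g\in\cG.
\end{equation}

\begin{remark}
Every single-index model with a right-continuous link of bounded variation is of this form, for some $L$. The conditions of Einmahl, Kojevnikov and Werker (2025) make the link Lipschitz on a bounded interval, so their null distributions satisfy \eqref{h0}. The procedure of Section~\ref{s3} does not use the value of $L$.
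\end{remark}

A halfspace is a set $H=\{x:x^\top b\ge v\}$, where $b=0$ is allowed. Its \emph{trace} is the vector $1_H=(I\{X_i\in H\})_{i\le n}$. For $w\in\R^n$ let $|w|$ and $|w|_1$ be the Euclidean and $\ell_1$ norms, and put
\[
\|w\|=\max_H\Big|\sum_{i:X_i\in H}w_i\Big|,\qquad
\|w\|_\cap=\max_{H,H'}\Big|\sum_{i:X_i\in H\cap H'}w_i\Big|.
\]
By \eqref{g}, every $g\in\cG$ satisfies
\begin{equation}\label{bal}
\Big|\sum_iw_i\,g(X_i)\Big|\le L\|w\|,\qquad \Big|\sum_iw_i\,g(X_i)^2\Big|\le L^2\|w\|_\cap .
\end{equation}

The dimension and all distributions may depend on $n$, unless we say otherwise. Limit statements are therefore uniform.

\begin{assumption}\label{a1}
For fixed $\epsilon\in(0,1)$ and $C_0<\infty$, one of the following holds:
\begin{itemize}
\item[(a)] $d\le(1-\epsilon)\log n/\log\log n$;
\item[(b)] $d\le(2-\epsilon)\log n/\log\log n$, and $X$ has a density bounded by $C_0$ times a log-concave probability density.
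\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
$\sigma^2=\E[g(X)(1-g(X))]$ stays bounded away from zero.
\end{assumption}

For fixed $d$, Assumption~\ref{a1} is no restriction.

\section{Testing for irrelevance of $Z$ with balanced ranks}\label{s3}

For $R\in[0,1]^n$ and $u\in[0,1]$, let $R^u$ be the vector with entries $R_i^u=I\{R_i\le u\}-u$. Put $\delta_n=1/\log\log n$. Call a permutation $R$ of $(1/n,2/n,\dots,1)$ \emph{balanced} if
\begin{equation}\label{def}
\sup_u\|R^u\|\le\delta_n\sqrt n\quad\text{and}\quad\sup_u\|R^u\|_\cap\le\delta_nn .
\end{equation}
The first condition asks for better balance than a random permutation provides. Let $G$ be the distribution function of $Z$ and $\widehat G$ its empirical version. The \emph{balanced ranks} $R_1,\dots,R_n$ are the balanced permutation that maximizes
\[
\sum_{i=1}^nR_i\,\widehat G(Z_i).
\]
Ties are broken by a fixed rule. If no permutation is balanced, which we show has vanishing probability, take the identity. The ranks do not use the $Y_i$. Without the constraint \eqref{def} they would be the ordinary ranks of $Z$.

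Let $n_j$ be the number of observations with $Y_i=j$, and set
\[
\widehat\Gamma_j(u)=\frac1{n_j}\sum_{i:Y_i=j}I\{R_i\le u\},\qquad j=0,1 .
\]
For the normalization, choose at most $\sqrt n$ traces so as to minimize the largest Hamming distance from a trace to the nearest chosen one. Let $\widehat\varrho^{\,2}$ be the coefficient of determination in the linear regression of the $Y_i$ on these traces and a constant. The test process is
\[
\gamma_n(u)=\frac{\sqrt{n_0n_1/n}\,\big(\widehat\Gamma_1(u)-\widehat\Gamma_0(u)\big)}{\sqrt{1-\widehat\varrho^{\,2}}}.
\]
The form of the denominator is taken from Einmahl, Kojevnikov and Werker (2025), where the regressors are the indicators of the strips. Let $B$ be a standard Brownian bridge.

\begin{theorem}\label{t1}
Under $H_0$ and Assumptions~\ref{a1}--\ref{a2}, $\gamma_n\rightsquigarrow B$ in $\ell^\infty([0,1])$ as $n\to\infty$.
\end{theorem}

Hence the Kolmogorov--Smirnov, Cram\'er--von Mises and Wilcoxon functionals of $\gamma_n$ have their classical limits. To describe the power, suppose that the conditional distribution function $F(\cdot\mid x)$ of $Z$ is continuous, and put $U_i=F(Z_i\mid X_i)$. An oracle that knows $g$ and $F$ can compute
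\[
\gamma_n^*(u)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\big(Y_i-g(X_i)\big)\big(I\{U_i\le u\}-u\big).
\]

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a2} hold, let $F(\cdot\mid x)$ be continuous, and suppose that
\begin{equation}\label{loc}
\PP\{Y=1\mid X,Z\}=g(X)+n^{-1/2}a(X,Z),
\end{equation}
with $g\in\cG$ and $a$ uniformly bounded.
\begin{itemize}
\item[(i)] If the distribution of $(X,Z)$ does not depend on $n$, then
\[
\frac1n\sum_{i=1}^n|R_i-U_i|\stackrel{\PP}{\to}0\quad\text{and}\quad\sup_u|\gamma_n(u)-\gamma_n^*(u)|\stackrel{\PP}{\to}0 .
\]
\item[(ii)] For any sequence of distributions, if $a=t(G(Z)-1/2)$ with $t>0$, the Wilcoxon test that rejects for large $-\int_0^1\gamma_n(u)\,du$ has at least the power of the same test based on $\gamma_n^*$, up to $o(1)$.
\end{itemize}
\end{theorem}

In (i), for fixed $g$ and $a$, the limit is $B(u)+\sigma^{-1}\E[a(X_1,Z_1)(I\{U_1\le u\}-u)]$. The function $F(z\mid x)$ need only be measurable in $x$. Like the oracle process, $\gamma_n$ averages over $X$ and misses effects that cancel.

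\begin{remark}
The balanced ranks solve an integer program, and we do not address its computation. The proofs show that Theorem~\ref{t1} holds for any balanced permutation chosen without the $Y_i$, and Theorem~\ref{t2} for any such permutation that comes within $o(n)$ of the maximum.
\end{remark}

\section{Minimax analysis}\label{s4}

We now ask what any test can achieve. For $\theta>0$, let $\cA(\theta)$ be the set of distributions with $X\sim N(0,I_d)$, $\E Z^2\le4$ and $\E[Y\mid X]=g(X)$ for some $g\in\cG$, for which $D=\PP\{Y=1\mid X,Z\}-g(X)$ satisfies
\[
\E\big[\exp(D^2/\theta^2)\mid X\big]\le2\quad\text{and}\quad\E[DZ]\ge\theta/4 .
\]
Note that $\E[DZ]=\E\cov(Y,Z\mid X)$. Up to the values of the constants, the model $Z=h(X)+\xi$, $Y=I\{X^\top\beta+\theta\xi\ge V\}$, with $\xi,V$ independent standard normal and $|\beta|$ bounded, is of this type. Define
\[
K=\begin{cases}d\,n^{2/d},&d\le\log n,\\[2pt] \dfrac{\log n}{\log(e+d/\log n)},&d>\log n,\end{cases}
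\qquad\qquad
r_n=\frac1{\sqrt n}\left(1+\frac{\sqrt{d\log K}}{K^{1/4}}\right).
\]

\begin{theorem}\label{t3}
For every $\alpha\in(0,1/4)$ there are $c,C>0$, depending only on $\alpha$ and $L$, such that the following holds for all large $n$ and all $d\le n^{1/5}$.
\begin{itemize}
\item[(i)] There is a test whose level under $H_0$ is at most $\alpha$ for every distribution of $(X,Z)$, and whose power on $\cA(\theta)$ is at least $1-\alpha$ whenever $\theta\ge Cr_n$.
\item[(ii)] If $\theta\le cr_n$, every test with level at most $\alpha$ on the model \eqref{rc} with $X\sim N(0,I_d)$ has power at most $2\alpha$ against some member of $\cA(\theta)$.
\end{itemize}
\end{theorem}

The rate has a simple reading. A linear space of dimension $n$ reproduces every halfspace up to squared error of order $K^{-1/2}$. What remains of each halfspace carries entropy $d\log K$, and this is where confounding can hide. Substituting $K$ gives
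\[
\sqrt n\,r_n\to1\ \text{ if }d\le\frac{(2-\epsilon)\log n}{\log\log n},\qquad
\sqrt n\,r_n\to\infty\ \text{ if }d\ge\frac{(2+\epsilon)\log n}{\log\log n}.
\]
So Assumption~\ref{a1}(b) extends exactly to the boundary of uniform root-$n$ testing. If $d$ is a power of $n$, then $K$ is bounded and $r_n\asymp\sqrt{d/n}$.

\begin{remark}\label{r3}
If the distribution of $X$ in $\cA(\theta)$ is left unrestricted, the proof of (i) gives the rate
\[
n^{-1/2}\big(1+n^{-1/(2d+2)}\sqrt{d+\log n}\,\big)\le C\sqrt{d/n}.
\]
Thus Gaussian covariates are least favorable, up to a constant, when $d$ is a power of $n$. For unrestricted covariates the critical dimension lies between one and two times $\log n/\log\log n$. We have not determined that constant.
\end{remark}

\section{Proofs}\label{s5}

The theorems are proved at the end of this section. Lemmas~\ref{l1}--\ref{l5} lead to Proposition~\ref{p1}, on the existence of balanced permutations. Lemmas~\ref{l6}--\ref{l7} lead to Proposition~\ref{p2}, on which the lower bound rests. Constants $c,C$ may change from line to line and do not depend on $n$ or $d$.

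Let $\cF\subset\R^n$ be the convex hull of the vectors $\pm1_H$, so that $\|w\|=\max_{f\in\cF}\ip fw$. Note that $|\sum_iw_i|\le\|w\|\le|w|_1$. Halfspaces have VC dimension $d+1$. By Haussler (1995), for $\rho\le1$,
\begin{equation}\label{haus}
\text{at most $(C/\rho)^{d+1}$ traces have pairwise Hamming distances above $\rho n$.}
\end{equation}
We use Hoeffding's, Dudley's and the Hanson--Wright inequalities as in Vershynin (2018). We also use the VC bound $\E\,\varepsilon_n\le C\sqrt{d/n}$, where $\varepsilon_n$ is the largest difference between the empirical and the true probability of a halfspace.

A subspace $E\subset\R^n$ has \emph{accuracy} $\rho$ if every trace is within Euclidean distance $\sqrt{\rho n}$ of it. Every subspace has accuracy 1. Write $\Pi$ for the projection onto $E^\perp$, and $\ell(\rho)=\rho\log(e/\rho)$.

\begin{lemma}\label{l1}
Fix the $X_i$ and let $E$ have accuracy $\rho\le1$. If $\xi_1,\dots,\xi_n$ are independent and centered with $\E\exp(\xi_i^2/\theta^2)\le2$, then $\E\|\Pi\xi\|\le C\theta\sqrt{nd\,\ell(\rho)}$.
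\end{lemma}

\begin{proof}
We have $\|\Pi\xi\|=\max_H|\ip{\xi}{\Pi1_H}|$. The set of the $\Pi1_H$ contains 0 and has radius at most $\sqrt{\rho n}$. By \eqref{haus} it is covered by $(C/t^2)^{d+1}$ balls of radius $t\sqrt n$. Apply Dudley's inequality.
\end{proof}

\begin{lemma}\label{l2}
There are subspaces, depending only on the $X_i$, with the following properties.
\begin{itemize}
\item[(i)] For any $N>0$: dimension at most $N$ and accuracy $CN^{-1/(d+1)}$.
\item[(ii)] If the density of $b^\top X$ is bounded by $C_0$ for all unit vectors $b$, then for any integer $m\ge1$ and $t>0$: dimension at most $\binom{d+m}d+\#\{i:|X_i|>t\sqrt d\}$ and accuracy $C(t\sqrt d/m+\varepsilon_n)$.
\item[(iii)] If $X\sim N(0,I_d)$, $d\le n^{1/5}$ and $\eta\in(0,1)$ is fixed, then with probability tending to one: dimension at most $\eta n$ and accuracy $C_\eta K^{-1/2}+n^{-1/4}$.
\end{itemize}
\end{lemma}

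\begin{proof}
For (i), take the span of a maximal separated set of traces and use \eqref{haus}.

For (ii), put $r=t\sqrt d$. Take the span of the polynomials of degree at most $m$, evaluated at the sample, and of the coordinate vectors of the points with $|X_i|>r$. Consider $H=\{x:b^\top x\ge v\}$ with $|b|=1$. If $|v|>r$, a constant suffices. Otherwise, the Fej\'er mean of order $m$ of the even function $\vartheta\mapsto I\{r\cos\vartheta\ge v\}$ is a polynomial $Q$ of degree at most $m$ in $y=r\cos\vartheta$. The Fej\'er kernel has mass at most $C/(1+ms)$ outside $[-s,s]$, so
\[
\big(Q(y)-I\{y\ge v\}\big)^2\le C(1+m|y-v|/r)^{-2},\qquad|y|\le r .
\]
The right side has integral at most $Cr/m$ and total variation at most $C$. Its average over $y=b^\top X_i$ is therefore at most $C(r/m+\varepsilon_n)$.

For (iii), first let $n^{1/d}\ge8e/\eta$. Apply (ii) with $t=2/\sqrt\eta$ and $m=\lfloor\eta dn^{1/d}/(4e)\rfloor\ge d$. Then $\binom{d+m}d\le(2em/d)^d\le\eta n/2$, $\PP\{|X|>t\sqrt d\}\le\eta/4$ and $t\sqrt d/m\le C_\eta K^{-1/2}$, as required.

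In the remaining case $d\ge c_\eta\log n$. Then $K\asymp\log n/\log(e+d/\log n)$, and $\max_i|X_i|^2\le C_\eta d$ with probability tending to one. Let $m=\lfloor cK\rfloor$ with $c$ small, depending on $\eta$. If $m=0$ the zero subspace suffices. Otherwise use the polynomials of degree at most $m$. Expand $I\{y\ge v\}=\sum_jc_jP_j(y)$ in the orthonormal Hermite polynomials for $N(0,1)$, and let $Q$ be the sum over $j\le m$. The probability that $v$ separates two standard normal variables with correlation $z$ equals $2\sum_jc_j^2(1-z^j)$ and is at most $C\sqrt{1-z}$. Taking $z=1-1/m$ gives $\sum_{j>m}c_j^2\le Cm^{-1/2}$. Mehler's formula with $z=m/d\le1/2$ gives, for $y^2\le C_\eta d$ and $c$ small,
\[
Q(y)^2\le z^{-m}\sum_jz^jP_j(y)^2\le2z^{-m}e^{zy^2}\le n^{1/10}.
\]
Likewise $\binom{d+m}m\le n^{1/10}$. On this range of $y$ the squared error has $O(m)$ monotone pieces, hence variation at most $Cmn^{1/10}$. Its sample average is thus at most $Cm^{-1/2}+Cmn^{1/10}\varepsilon_n$, and $\varepsilon_n=O_\PP(n^{-2/5})$.
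\end{proof}

From now on, vectors indexed by a set $S\subset\{1,\dots,n\}$ are extended by zero.

\begin{lemma}\label{l3}
Under Assumption~\ref{a1} there are fixed $c,\gamma>0$ such that, with $\Delta_k=(\log n)^{-c}\sqrt n\,(k/n)^\gamma$, the following has probability tending to one:
\begin{equation}\label{P}
\text{every set of $k\ge1$ indices supports a vector $w\ne0$ with }\|w\|\le\Delta_k|w|_1/k .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that, for the $k$ points in question, some subspace of $\R^k$ has dimension at most $k/2$ and accuracy $\rho$. Let $w=\Pi\xi$ with $\xi$ standard normal. Then $\E|w|_1\ge\sqrt{2/\pi}\,\tr\Pi\ge k/3$. By Lemma~\ref{l1}, some realization satisfies \eqref{P} with $C\sqrt{kd\,\ell(\rho)}$ in place of $\Delta_k$.

In case (a), Lemma~\ref{l2}(i) bounds this quantity by
\[
Ck^{1/2-1/(2d+2)}\sqrt{d+\log n}\le C(k/n)^{1/4}\sqrt n\,(\log n)^{-\epsilon/4}.
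\]

In case (b) we may assume $d\ge\frac12\log n/\log\log n$, and we have $n^{1/d}\ge d^{1/2+\epsilon/4}$. Traces are affine invariant, so we may take the dominating log-concave density to be isotropic. Its one-dimensional marginals are then bounded by 1, and it gives mass at most $e^{1-t}$ to $\{|x|>t\sqrt d\}$ (Lov\'asz and Vempala, 2007, Lemmas 5.5 and 5.17). Apply Lemma~\ref{l2}(ii) with $t=\log^2d$ and $m=\lfloor d^{3/2+\epsilon/8}\rfloor$. Since $\binom{d+m}d\le n(2ed^{-\epsilon/8})^d$, with probability tending to one we get accuracy $\rho=d^{-1-\epsilon/10}$ and dimension at most $\rho n/2$.

If $k\ge\rho n$, the restriction of this subspace to the $k$ points has dimension at most $k/2$ and accuracy $\rho n/k$. For every $k$ we may also use the zero subspace. Together these give the bound
\[
C\min\big(\sqrt n\,d^{-\epsilon/30},\sqrt{kd}\,\big)\le C\sqrt n\,(k/n)^\gamma d^{\,\gamma-(1-2\gamma)\epsilon/30}.
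\]
Take $\gamma=\epsilon/120$.
\end{proof}

The next lemma balances random labels by removing a small amount of weight.

\begin{lemma}\label{l4}
Assume \eqref{P}. Let $|S|=k$, $q\ge2$ and $\eta\in(0,1)$, and let $l_i$, $i\in S$, be independent and uniform on $\{1,\dots,q\}$. With probability at least $1-\exp(-\eta^2k/(16q^2))$ there is $\omega\in[0,1]^S$ with $\sum_{i\in S}(1-\omega_i)\le\eta k$ and
\begin{equation}\label{rep}
\sum_{l=1}^q\big\|\big(\omega_i(I\{l_i=l\}-1/q)\big)_{i\in S}\big\|\le C(q/\eta)^5\Delta_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of tuples $\phi_l=f_l-q^{-1}\sum_{l'}f_{l'}$ with $f_1,\dots,f_q\in\cF$. It is compact and convex and contains 0. Also $\phi_l\in2\cF$ and $\sum_l\phi_l=0$. The left side of \eqref{rep} equals $\max_{\phi\in\Theta}\sum_i\omega_i\phi_{l_i}(i)$. By the minimax theorem and linear programming duality, its minimum over admissible $\omega$ is
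\begin{equation}\label{dual}
\max_{\phi\in\Theta}\ \max_{\tau\ge0}\ \Big\{\sum_{i\in S}\min(\phi_{l_i}(i),\tau)-\tau\eta k\Big\}.
\end{equation}
Put $\tau_0=T\Delta_k/k$ with $T=C(q/\eta)^5$. It suffices to show that, with the stated probability,
\begin{equation}\label{ev}
\sum_{i\in S}\min(\phi_{l_i}(i)/\tau_0,1)\le\eta k\quad\text{for all }\phi\in\Theta .
\end{equation}
Indeed, the expression in \eqref{dual} is at most $k\tau_0$ if $\tau\le\tau_0$. If $\tau>\tau_0$, it is nonpositive by \eqref{ev} applied to $\tau_0\phi/\tau$.

Let $\chi(y)=\max(-q,\min(y,1))$ and $\psi_l=\chi(\phi_l/\tau_0)$. The average $\bar\psi(i)$ over $l$ is nonpositive. This is clear if some value is clipped at $-q$, and otherwise clipping only lowers the values. So the sum in \eqref{ev} is at most $\sum_i(\psi_{l_i}(i)-\bar\psi(i))$.

We now use Theorem 1 of Mendelson and Vershynin (2003). It states that a class of functions bounded by 1 has, in $L^2$ of any probability measure, a $t$-net of size at most $(2/t)^{Cj}$. Here $j$ is the largest size of a set on which, for some levels $z_i$, every sign pattern $(s_i)$ admits a member $f$ with $s_i(f(i)-z_i)\ge ct$. Apply this on $S$ to $\{\chi(\phi/\tau_0)/q:\phi\in2\cF\}$, with $t=\eta/(4q^2)$. On such a set of size $j$, take $w$ from \eqref{P} and let $s$ be its sign pattern. As $\chi$ is nondecreasing and 1-Lipschitz, the patterns $\pm s$ give $\phi^\pm\in2\cF$ with $s_i(\phi^+(i)-\phi^-(i))\ge2ctq\tau_0$. Therefore
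\[
2ctq\tau_0|w|_1\le4\|w\|\le4\Delta_k|w|_1/j,\qquad\text{so that}\qquad j\le Cqk/(\eta T).
\]
For a large enough constant in $T$, there are at most $\exp(\eta^2k/(16q^2))$ tuples of net points. Replacing each $\psi_l/q$ by its net point changes $\sum_i(\psi_{l_i}(i)-\bar\psi(i))$ by at most $2q^2tk=\eta k/2$. For a fixed tuple, this is a sum of independent centered terms with range at most $2q$. It exceeds $\eta k/2$ with probability at most $\exp(-\eta^2k/(8q^2))$. A union bound gives \eqref{ev}.
\end{proof}

Let $\disc_k=\max_{|S|\le k}\min_{s\in\{\pm1\}^S}\|s\|$. Part (i) of the next lemma is the rounding argument of Lov\'asz, Spencer and Vesztergombi (1986).

\begin{lemma}\label{l5}
\begin{itemize}
\item[(i)] Suppose at most $k$ coordinates of $w$ lie off a grid of mesh $h$. They can be rounded to neighboring grid points with a change of norm at most $h\disc_k$, and without decreasing a given linear functional.
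\item[(ii)] Under \eqref{P}, $\disc_k\le C\Delta_k$.
\item[(iii)] Under \eqref{P}, every $S$ admits $W\in(0,1]^S$ with $\sup_u\|(W_i^u)_{i\in S}\|\le C\Delta_{|S|}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take the grid to be $\mathbb Z$. By continuity we may assume that the coordinates are multiples of $2^{-j}$. To the odd multiples add $2^{-j}s$ or $-2^{-j}s$, where $s$ is an optimal sign vector on that set. One of the two choices does not decrease the functional. This removes the last binary digit at cost $2^{-j}\disc_k$. Repeat, and sum over $j\ge1$.

(ii) Choose $\eta$ with $(4\eta)^\gamma=1/4$. Lemma~\ref{l4} with $q=2$ gives signs $s_i$ and a vector $w=(\omega_is_i)$ with $\|w\|\le C_\eta\Delta_k$. Round $w$ to $\frac14\mathbb Z$ without decreasing $\sum_is_iw_i$. At most $4\eta k$ coordinates then differ from $s_i$. Round these to $\pm1$. We obtain
\[
\disc_k\le C_\eta\Delta_k+\tfrac14\disc_k+2\disc_{\lfloor4\eta k\rfloor},
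\]
and $\disc_k\le4C_\eta\Delta_k$ follows by induction.

(iii) Let $|S|=k\ge2$. The two classes of an optimal sign vector differ in size by at most $\disc_k$. After moving at most $\disc_k/2$ indices, we have parts $S_1,S_2$ of size at most $\lceil k/2\rceil$ with $\|1_{S_1}-1_{S_2}\|\le2\disc_k$. Construct $W$ recursively on each part, and rescale it to $(0,\frac12]$ on $S_1$ and to $(\frac12,1]$ on $S_2$. Then $W^u$ is a vector of the same kind for one part, plus $\min(u,1-u)(1_{S_1}-1_{S_2})$. So each halving adds at most $\disc_k$. A single index costs at most $1\le\Delta_1$. Sum the geometric series from (ii).
\end{proof}

\begin{proposition}\label{p1}
Let Assumption~\ref{a1} hold, and let $U_1,\dots,U_n$ be independent, uniform on $(0,1)$ and independent of the $X_i$. With probability tending to one there is a balanced permutation $R^*$ with $n^{-1}\sum_i|R_i^*-U_i|\le\delta_n$.
\end{proposition}

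\begin{proof}
Work on the event \eqref{P}. Put $\eta=\delta_n/10$, $q=\lceil1/\eta\rceil$ and $l_i=\lceil qU_i\rceil$. Take $\omega$ from Lemma~\ref{l4}. Within each label, round it to $\{0,1\}$ without decreasing its sum. Let $S_l$ be the retained indices with label $l$, let $S_+$ be their union, and let $S_0$ be the rest. Then $|S_0|\le\eta n$ and
\[
\sum_{l=1}^q\|1_{S_l}-1_{S_+}/q\|\le C\eta^{-10}\Delta_n+2q\disc_n .
\]
Apply Lemma~\ref{l5}(iii) to each of $S_0,\dots,S_q$. For $l\ge1$, rescale the values on $S_l$ to $((l-1)/q,l/q]$. Call the combined vector $W$. Put $u_l=\max(0,\min(qu-l+1,1))$, so that $\sum_lu_l=qu$. Then $W^u$ equals $\sum_lu_l(1_{S_l}-1_{S_+}/q)$ plus at most two vectors bounded by Lemma~\ref{l5}(iii). Hence
\[
\sup_u\|W^u\|\le\Delta^*:=C\eta^{-10}\Delta_n=o(\delta_n\sqrt n).
\]

Let $nR^*$ be the ranks of $W$. The sets $\{i:R_i^*\le u\}$ and $\{i:W_i\le u\}$ are nested, and their sizes differ by at most $\Delta^*+1$. This gives the first condition in \eqref{def}.

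Outside $S_0$ we have $|W_i-U_i|\le\eta$. With probability tending to one, no interval of length $2\eta$ contains more than $3\eta n$ of the $U_i$. Then
\[
\sup_u|(R^*)^u-U^u|_1\le\Delta^*+1+4\eta n\le\delta_nn/2 .
\]
Integrating over $u$ bounds $\sum_i|R_i^*-U_i|$. Finally, $\sup_u\|U^u\|_\cap=O_\PP(\sqrt{nd\log n})$, by Hoeffding's inequality and a union bound over pairs of traces and $u\in\{1/n,\dots,1\}$. This gives the second condition in \eqref{def}.
\end{proof}

We turn to the lower bound. For functions on $\R^d$, inner products are taken in $L^2(N(0,I_d))$.

\begin{lemma}\label{l6}
For every integer $J\ge1$ there is a smooth $f$, vanishing at $\pm\infty$, with $A:=\int|f'|\le CJ^{1/4}$ and the following property. For unit vectors $b,b'$ with $t=b^\top b'$, the functions $\phi_b(x)=f(b^\top x)$ satisfy
\[
\ip{\phi_b}{\phi_b}=1,\qquad|\ip{\phi_b}{\phi_{b'}}|\le t^{2J},\qquad\ip{\phi_b^2}{\phi_{b'}^2}\le1+\frac{Ct^2}{1-t^2}.
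\]
\end{lemma}

\begin{proof}
Let $\psi_r$ be the orthonormal Hermite functions in $L^2(\R)$. Then $y\psi_r$ and $\psi_r'$ equal $\sqrt{r/2}\,\psi_{r-1}\pm\sqrt{(r+1)/2}\,\psi_{r+1}$, respectively, and
\[
2y\psi_r'=\sqrt{r(r-1)}\,\psi_{r-2}-\psi_r-\sqrt{(r+1)(r+2)}\,\psi_{r+2}.
\]
Put $f_0=\sum_j(-1)^jc_j\psi_{2j}$ with $c_j=J^{-1/2}(1-|j/J-2|)_+$. Since $|c_{j+1}-c_j|\le J^{-3/2}$, the $O(J)$ nonzero coefficients of $yf_0$ and of $yf_0'$ are $O(J^{-1/2})$. Thus
\[
\int f_0^2\asymp1,\qquad\int f_0'^2\le CJ,\qquad\int y^2f_0^2+\int y^2f_0'^2\le C .
\]
The Cauchy--Schwarz inequality with weight $1+Jy^2$ gives $\int|f_0'|\le CJ^{1/4}$. Jensen's inequality gives $\E f_0(N)^2\asymp1$ for $N\sim N(0,1)$. Rescale $f_0$ to $f$ with $\E f(N)^2=1$.

We have $\int\psi_r(y)y^ie^{-y^2/2}dy=0$ for $i<r$. So the expansion of $f$ in the $P_r$ starts above degree $2J$. Since $\E[P_r(b^\top X)P_{r'}(b'^\top X)]=t^rI\{r=r'\}$, the second claim follows. The function $f^2$ is even and has mean one. Its Hermite coefficients are bounded by $C\int f^2\le C$, by Cram\'er's inequality $|P_r(y)|\le Ce^{y^2/4}$. This gives the third claim.
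\end{proof}

Let $d\le n^{1/5}$ and let $C_1$ be a large absolute constant. Define
\[
J=\begin{cases}\lceil2dn^{2/d}\rceil,&d\le C_1\log n,\\ \lceil2K\rceil,&d>C_1\log n,\end{cases}\qquad\mu=\frac{d\log J}{64},\qquad M=\lceil n/\mu\rceil .
\]
Then $J\asymp K$. In the next two results we assume that $J\le d^3$ and that $n$ is large. Then $d$ is large too, and $1\le\sup|f|\le A\le C\log n$.

\begin{lemma}\label{l7}
Let $t$ be the inner product of two independent uniform unit vectors in $\R^d$. Then $\E[t^{4J}\exp(4\mu t^{2J})]\le1/(n\mu)$.
\end{lemma}

\begin{proof}
The density of $t$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$.

Let $d\le C_1\log n$ and put $y=J(1-t^2)$, so that $t^{2J}\le e^{-y}$. The integrand is at most $\sqrt d\,(y/J)^{(d-3)/2}\exp(-2y+4\mu e^{-y})$. For $y\ge\log d$, use $4\mu e^{-y}\le\log d$ and $y^{(d-3)/2}e^{-2y}\le d^{(d-3)/2}$. For $y<\log d$, use $e^{4\mu}\le d^{3d/16}$. In both cases the integrand is at most
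\[
d^{3/2}(d/J)^{(d-3)/2}\le d^{9/2}\,2^{-d/2}/n\le1/(2n\mu).
\]

Let $d>C_1\log n$. We have $t^{2J}\log J\le\sum_{i\le J}t^{2i}/i\le-\log(1-t^2)$. Hence $\E\exp(8\mu t^{2J})\le\E(1-t^2)^{-d/8}\le2\sqrt d$. For large $C_1$ we have $d/(16J)\ge e+d/\log n$, and so
\[
\E t^{8J}=\prod_{i=0}^{4J-1}\frac{2i+1}{d+2i}\le\Big(1+\frac d{16J}\Big)^{-4J}\le n^{-8}.
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

Take independent uniform signs $e_j$ and uniform unit vectors $b_j$, and put
\[
h=M^{-1/2}\sum_{j=1}^Me_j\phi_{b_j}.
\]
Let $\bX=(X_1,\dots,X_n)$ be a standard Gaussian sample and let $\xi\sim N(0,I_n)$, with $h$, $\bX$ and $\xi$ independent. Let $\cI(s)$ be the mutual information between $h$ and $\sqrt s\,h(\bX)+\xi$, given $\bX$. The next result says that $h(\bX)$ carries nearly as much information as white noise.

\begin{proposition}\label{p2}
For $s\in[1,2]$, the quantity $\Psi(s)=\frac n2\log(1+s)-\cI(s)$ satisfies $0\le\Psi(s)\le CM\log J$.
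\end{proposition}

\begin{proof}
Since $\E|h(\bX)|^2=n$, the lower bound is the maximum entropy property of the normal distribution. For the upper bound, put
\[
a=\sqrt{s/M},\qquad h_j=a\sum_{l\le j}e_l\phi_{b_l},\qquad\bZ_j=h_j(\bX)+\xi,\qquad v_j=1+ja^2 .
\]
Let $\cI_j$ be the mutual information between $(e_j,b_j)$ and $\bZ_j$, given $\bX$. It is the difference of the conditional differential entropies of $\bZ_j$ and $\bZ_{j-1}$. Hence $\cI(s)=\sum_j\cI_j$.

Fix $j$ and let $\lambda=a/v_j$. Let $\phi$ be an independent copy of $e_j\phi_{b_j}$, and let $\E'$ integrate over $\phi$ only. The Donsker--Varadhan inequality gives
\[
\cI_j\ge n\lambda a-\E\log\E'\exp\big(\lambda\ip{\phi(\bX)}{\bZ_j}\big).
\]
By Jensen's inequality, move the expectation over $(\bX,\xi)$ inside the logarithm, where it factorizes over the observations. In each factor use $e^y\le1+y+y^2/2+|y|^3e^{|y|}$. Here $|y|\le aA|h_j(X_i)+\xi_i|$, a bound that does not involve $\phi$. Over the signs and the noise, $h_j(X_i)+\xi_i$ is sub-Gaussian with constant $CA$. So the cubic terms contribute at most $Cn(aA^2)^3=o(1)$ in expectation. We obtain
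\begin{equation}\label{dv}
\cI_j\ge\frac{na^2}{2v_j}-1-\E\log\E'e^{\Lambda+\Xi},
\end{equation}
where
\[
\Lambda=n\lambda\ip\phi{h_j},\qquad\Xi=\tfrac12n\lambda^2\big(\ip{\phi^2}{h_j^2}-ja^2\big).
\]
The last term in \eqref{dv} is at most $\frac12\log\E e^{2\Lambda}+\frac12\E\log\E'e^{2\Xi}$. Since $2n\lambda a\le4\mu$, Lemmas~\ref{l6} and~\ref{l7} give
\[
\log\E e^{2\Lambda}\le M\,\E[\cosh(4\mu t^{2J})-1]\le8M\mu^2\,\E[t^{4J}\exp(4\mu t^{2J})]\le16 .
\]

For $\Xi$, let $\Sigma$ be the Gram matrix of $\phi_{b_1},\dots,\phi_{b_j}$, and let $\Sigma'$ be their Gram matrix with weight $\phi^2$. Then $0\preceq\Sigma'\preceq A^2\Sigma$. With $\mathbf e=(e_1,\dots,e_j)$,
\[
2\Xi=\zeta(\mathbf e^\top\Sigma'\mathbf e-j),\qquad\zeta=n\lambda^2a^2\le4\mu/M .
\]
Lemma~\ref{l7} gives $\E\tr\Sigma^2\le2M$. So the event $\Omega=\{\zeta^2A^4\tr\Sigma^2\le c\}$, which depends only on the $b_l$, fails with probability at most $C\mu^2A^4/M$. Off $\Omega$ use $2\Xi\le\zeta A^2\mathbf e^\top\Sigma\mathbf e$, whose mean over the signs is at most $4\mu A^2$. This part contributes at most $C\mu^3A^6/M=o(1)$.

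On $\Omega$, for small $c$, the Hanson--Wright inequality bounds the mean over the signs of $\exp(\zeta(\mathbf e^\top\Sigma'\mathbf e-\tr\Sigma'))$ by $C$. Given $\phi$, the trace $\tr\Sigma'$ is a sum of $j$ independent terms in $[0,A^2]$. Their mean is at most $1+C/d$, by Lemma~\ref{l6} and $\E[t^2/(1-t^2)]=1/(d-3)$. Hoeffding's lemma yields
\[
\E[1_\Omega e^{2\Xi}]\le C\exp\big(C\zeta M/d+\zeta^2A^4M\big)\le CJ^C .
\]
By Jensen's inequality, $\E[1_\Omega\log\E'e^{2\Xi}]\le\log(1+\E[1_\Omega e^{2\Xi}])\le C\log J$.

Thus $\cI_j\ge na^2/(2v_j)-C\log J$. Finally, $a^2/v_j\ge\log(v_j/v_{j-1})-a^4$ and $na^4=o(1)$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We work under \eqref{loc}, which includes $H_0$. Put $\pi_i=\PP\{Y_i=1\mid X_i,Z_i\}$. Let $\Pi$ be the residual projection of the regression in Section~\ref{s3}, and let $\widehat\sigma^2=|\Pi\bY|^2/n$. By \eqref{haus}, the span of the regressors has accuracy $o(1)$, so $|\Pi\pi|=o(\sqrt n)$ by \eqref{g}. Also $\E|(I-\Pi)(\bY-\pi)|^2\le\sqrt n+1$ and $|\bY-\pi|^2/n=\sigma^2+o_\PP(1)$. Hence $\widehat\sigma/\sigma\to1$ in probability.

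By Proposition~\ref{p1}, $R$ is balanced with probability tending to one. Direct calculation gives $\widehat\sigma\gamma_n(u)=n^{-1/2}\sum_i(Y_i-\bar Y)I\{R_i\le u\}$. By \eqref{bal} and \eqref{def}, uniformly in $u$,
\begin{equation}\label{exp}
\widehat\sigma\gamma_n(u)=\frac1{\sqrt n}\sum_i(Y_i-\pi_i)R_i^u+\frac1n\sum_ia(X_i,Z_i)R_i^u+O(\delta_n),
\end{equation}
and
\[
\frac1n\sum_i\pi_i(1-\pi_i)I\{R_i\le u\}=u\sigma^2+o_\PP(1).
\]
Given all $(X_i,Z_i)$, the $R_i$ are fixed and the $Y_i-\pi_i$ are independent, centered and bounded. By Donsker's theorem for triangular arrays, $(\sigma\sqrt n)^{-1}\sum_i(Y_i-\pi_i)I\{R_i\le u\}$ converges to a standard Wiener process $W$. So the first term in \eqref{exp}, divided by $\sigma$, converges to $W(u)-uW(1)$. Under $H_0$ the second term vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The $U_i$ satisfy the conditions of Proposition~\ref{p1}. Put $T_i=G(Z_i)$. The objective at $R$ is at least that at $R^*$, and $\widehat G-G\to0$ uniformly in probability. Therefore
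\begin{equation}\label{opt}
\frac1n\sum_iT_i(U_i-R_i)\le o_\PP(1).
\end{equation}
We have $-\int_0^1R_i^u\,du=R_i-1/2$. By \eqref{exp} and \eqref{opt}, the drift of the Wilcoxon statistic is at least $t\cov(T_1,U_1)/\sigma-o_\PP(1)$. The first term is the drift of the oracle statistic, and the two noise terms have the same normal limit. This proves (ii).

For (i), let $q_u(x)$ be the conditional $u$-quantile of $T_1$, whose conditional distribution is atomless. Linear combinations of indicators of halfspaces are dense in $L^1$ of the distribution of $X$, by the Hahn--Banach and Cram\'er--Wold theorems. With \eqref{def} and the law of large numbers, this gives $n^{-1}\sum_iq_u(X_i)R_i^u\to0$ in probability for each $u$. The same holds for $U^u$, by independence. Now $U_i-R_i=\int_0^1(R_i^u-U_i^u)\,du$ and, almost surely,
\[
(T_i-q_u(X_i))(R_i^u-U_i^u)=|T_i-q_u(X_i)|\,|R_i^u-U_i^u| .
\]
By \eqref{opt} and dominated convergence, the average of the right side over $i$ and $u$ tends to zero in probability. So for every $\eta>0$,
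\[
\limsup_n\ \E\,\frac1n\sum_i|R_i-U_i|\le\int_0^1\PP\{|T_1-q_u(X_1)|\le\eta\}\,du,
\]
which vanishes as $\eta\downarrow0$. This is the first claim. As the $U_i$ are uniform, it implies $\sup_u|R^u-U^u|_1/n\to0$ in probability.

It remains to replace $R^u$ by $U^u$ in \eqref{exp}. For the drift this is now immediate. The two noise processes are asymptotically equicontinuous: one by the proof of Theorem~\ref{t1}, the other as an empirical process over a bounded VC-type class. At each $u$, the conditional variance of their difference is at most $|R^u-U^u|_1/n$. Hence the difference tends to zero uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
(i) Let $\lambda=c_0/r_n$, with $c_0$ chosen below. Let $\widehat f$ be the Euclidean projection of $\bZ=(Z_i)$ onto $\lambda\cF$, and put $w=\bZ-\widehat f$. Reject when
\[
\ip w\bY>L\|w\|+|w|\sqrt{\tfrac12\log(1/\alpha)} .
\]
By \eqref{bal} and Hoeffding's inequality, the level is at most $\alpha$, even conditionally on all $(X_i,Z_i)$. The projection satisfies
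\[
|w|\le|\bZ|,\qquad|\widehat f|\le|\bZ|,\qquad\lambda\|w\|=\ip w{\widehat f}\le|\bZ|^2/4 .
\]

Take a distribution in $\cA(\theta)$ and the subspace of Lemma~\ref{l2}(iii). Its accuracy $\rho\le1$ satisfies $\sqrt{nd\,\ell(\rho)}\le C_\eta nr_n$. With $\pi_i=g(X_i)+D_i$,
\[
\ip w\bY\ge\ip\bZ\bD-|\bZ|\,|(I-\Pi)\bD|-\lambda\|\Pi\bD\|-L\|w\|-|\ip w{\bY-\pi}| .
\]
Given $\bX$, the $D_i$ are independent and centered, with variance at most $\theta^2$. By Markov's inequality and Lemma~\ref{l1}, the following bounds hold together with probability at least $1-\alpha$:
\begin{gather*}
|\bZ|+|\ip w{\bY-\pi}|\le C_\alpha\sqrt n,\qquad\ip\bZ\bD\ge n\theta/4-C_\alpha\sqrt n,\\
|(I-\Pi)\bD|\le C_\alpha\theta\sqrt{\eta n},\qquad\|\Pi\bD\|\le C_{\alpha,\eta}\,\theta nr_n .
\end{gather*}
Choose first $\eta$ and then $c_0$ small. Then $\ip w\bY\ge n\theta/8-Cnr_n$, while the critical value is at most $Cnr_n$. This proves (i). Using Lemma~\ref{l2}(i) instead gives Remark~\ref{r3}.

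\smallskip
(ii) Write $[y]=\max(-\frac14,\min(y,\frac14))$. First let $Z$ be standard normal and independent of $X$, and compare the choice probabilities $\frac12$ and $\frac12+[\theta Z/2]$. The second gives a member of $\cA(\theta)$, and the Kullback--Leibler divergence between the samples is at most $n\theta^2$. Pinsker's inequality proves the claim for $\theta\le cn^{-1/2}$.

If $J>d^3$, then $r_n\le Cn^{-1/2}$ and we are done. Since $(M\sqrt J)^{-1}\asymp d\log K/(n\sqrt K)$, it remains to treat
\[
J\le d^3,\qquad\theta\le c\,(M\sqrt J)^{-1/2}.
\]
Put $\kappa=\sqrt{2\pi}\,\theta$. Telescope $\Psi$ over steps of length $\kappa^2$ in $[1,2]$. By Proposition~\ref{p2}, some $s\in[1,2-\kappa^2]$ satisfies
\begin{equation}\label{inc}
\Psi(s+\kappa^2)-\Psi(s)\le C\kappa^2M\log J\le Cc^2 .
\end{equation}
Let $\bZ=\sqrt s\,h(\bX)+\xi$, and let $\xi'$ be an independent copy of $\xi$. Consider two distributions for a latent response:
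\[
P:\ \bY^*=\kappa h(\bX)+\xi',\qquad\quad Q:\ \bY^*=\frac{\kappa\sqrt s}{1+s}\,\bZ+\tau\xi',\quad\tau^2=\frac{1+s+\kappa^2}{1+s}.
\]
Under $P$, the coordinates of $\bY^*-\kappa\sqrt s\,\bZ/(1+s)$ have second moment $\tau^2$. So the divergence of $P$ from $Q$, as distributions of $(\bX,\bZ,\bY^*)$, equals $\frac n2\log\tau^2$ minus the mutual information under $P$ between $h$ and $\bY^*$ given $(\bX,\bZ)$. Given $\bX$, the statistic $\sqrt s\,\bZ+\kappa\bY^*$ is sufficient for $h$. Hence that information equals $\cI(s+\kappa^2)-\cI(s)$, and the divergence is exactly the left side of \eqref{inc}.

Now set $Y_i=I\{Y_i^*\ge0\}$. The two distributions of $(\bX,\bY,\bZ)$ are within $Cc$ in total variation. Given $h$, each is an i.i.d.\ sample. With $\Phi$ the standard normal distribution function, the choice probabilities are
\[
\Phi\big(\sqrt{2\pi}\,\theta h(X)\big)\quad\text{and}\quad\Phi\big(\sqrt{2\pi}\,\theta'Z\big),\qquad\theta'=\frac{\theta\sqrt s}{(1+s)\tau}\in[0.4\,\theta,\,0.5\,\theta].
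\]
Replace them by
\[
p_0=\tfrac12+\theta h(X)\quad\text{and}\quad p_1=\tfrac12+\theta'\sqrt s\,h(X)+\big[\theta'(Z-\sqrt s\,h(X))\big].
\]
The errors are cubic. So each mixture changes by at most $Cn(\theta A)^3\le CnM^{-3/2}=o(1)$ in total variation.

We check that these distributions belong to the two hypotheses. Since $f(y)=\int I\{y\ge v\}f'(v)\,dv$, the function $\theta h$ has the form \eqref{g}, with a measure that is atomless in $v$ and has total variation at most $\theta A\sqrt M\le1/4$. In its negative part use $-I\{x^\top b\ge v\}=I\{-x^\top b\ge-v\}-1$, which holds for almost every $v$. This writes $p_0$ as a mixture of halfspaces, including $\R^d$ and $\emptyset$. So $p_0$ belongs to the model \eqref{rc}.

Under $p_1$, the same argument gives $\E[Y\mid X]=\frac12+\theta'\sqrt s\,h(X)\in\cG$. Moreover $D=[\theta'N]$, where $N=Z-\sqrt s\,h(X)$ is standard normal and independent of $X$. Thus $\E[\exp(D^2/\theta^2)\mid X]\le\sqrt2$ and $\E[DZ]\ge\theta/4$. Finally, $\ip hh$ has mean 1 and variance at most $2\E t^{4J}=o(1)$. So $\E[Z^2\mid h]\le4$, and the distribution lies in $\cA(\theta)$, with probability $1-o(1)$ over $h$.

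A test of level $\alpha$ therefore has average power at most $\alpha+Cc+o(1)$ over these members of $\cA(\theta)$. Choose $c$ small.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Cai, Z., Li, R. and Zhang, Y. (2022). A distribution free conditional independence test with applications to causal discovery. \emph{J. Mach. Learn. Res.} 23(85), 1--41.
\item Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.} 44, 1165--1192.
\item Chen, D., Hore, R. and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. 58th FOCS}, 73--84.
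\item Einmahl, J. H. J., Kojevnikov, D. and Werker, B. J. M. (2025). Testing for conditional independence in binary single-index models. arXiv:2512.19641.
\item Gautier, E. and Kitamura, Y. (2013). Nonparametric estimation in random coefficients binary choice models. \emph{Econometrica} 81, 581--607.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.
\item Gutenbrunner, C. and Jure\v{c}kov\'a, J. (1992). Regression rank scores and regression quantiles. \emph{Ann. Statist.} 20, 305--330.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 217--232.
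\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.
\item Ichimura, H. and Thompson, T. S. (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. \emph{J. Econometrics} 86, 269--295.
\item Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. \emph{IEEE Trans. Inform. Theory} 42, 1520--1529.
\item Lov\'asz, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 151--160.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Matou\v{s}ek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13, 593--601.
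\item Mendelson, S. (2011). Discrepancy, chaining and subgaussian processes. \emph{Ann. Probab.} 39, 985--1026.
\item Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 37--55.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\item Song, K. (2009). Testing conditional independence via Rosenblatt transforms. \emph{Ann. Statist.} 37, 4011--4045.
\item Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory} 60, 3265--3278.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
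\end{list}
\endgroup

\end{document}
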